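# Optimal Expression Evaluation in Normed Spaces Beyond Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a data parallel machine, the operands of an elementwise operation must be brought to a common position. Choosing the positions for a whole expression amounts to embedding a given binary tree, with fixed leaves, at minimum total length. Gilbert and Schreiber solved this problem for metrics they called robust, and left open whether $l_\infty$ is robust in more than two dimensions.

For positions in a finite-dimensional real normed space, we replace robustness by a strictly weaker condition. A norm is *succinct* if the cost of delivering a subexpression to a variable position always has a bounded number of linear pieces. We prove that the succinct norms are exactly the $l_1$ sums of "diagonal grids" with integer link costs. For each fixed succinct norm we find an optimal embedding with a linear number of arithmetic operations. We also prove that the robust norms are exactly the $l_1$ sums of lines and regular hexagonal planes.

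In particular, $l_\infty$ on $\mathbb R^3$ is not robust, but it has an exact linear-time algorithm. In four or more dimensions $l_\infty$ is neither robust nor succinct.

**Keywords:** data parallel architecture, fixed-topology Steiner trees, normed spaces, dynamic programming, unimodularity.

## 1 Introduction

### 1.1 The problem

Suppose a machine must evaluate an expression in $n$ arrays stored at various positions. Each binary operation may be done anywhere, but its operands must first be moved there, and a metric gives the price of a move. A cheapest evaluation is therefore a shortest embedding of the expression tree with its leaves held fixed.

Gilbert and Schreiber [6] treat this problem in two passes. The upward pass records, for each subexpression, the set of positions where it is cheapest to evaluate. The downward pass picks a position from each set. Their main theorem shows that the result is optimal if the metric is *robust*. This gives linear-time algorithms for $l_1$ in any fixed dimension and for $l_\infty$ in the plane.

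The method fails for $l_\infty$ in three dimensions. Consider the expression
$$((a_1\oplus a_2)\oplus(a_3\oplus a_4))\oplus a_5$$
with operands at
$$a_1=(0,0,0),\quad a_2=(-4,0,0),\quad a_3=(0,0,4),\quad a_4=(0,4,4),\quad a_5=(0,2,2).$$
The best positions for $a_1\oplus a_2$ and for $a_3\oplus a_4$ form the sets
$$I=\{q: |q_2|,|q_3|\le\min(-q_1,4+q_1)\},\qquad J=\{q:|q_1|,|q_3-4|\le\min(q_2,4-q_2)\}.$$
We have $q_2,q_3\le2$ on $I$ and $q_2+q_3\ge4$ on $J$, and it follows that $I\cap J=\{(-2,2,2)\}$. The two-pass algorithm combines the first four operands at that point and pays 10 in all. Computing $a_1\oplus a_2$ at $(-1,1,1)$ and everything else at $a_5$ costs only 9.

We show that linear time is still possible if each subexpression is described by a small table instead of a set. For $l_\infty$ in three dimensions the table has 19 entries. Our main theorem determines all the finite-dimensional norms for which such tables exist. They include every robust norm, and infinitely many other norms in each dimension above one. The theorem also determines all the robust norms.

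The underlying dynamic program is due to Sankoff and Rousseau [10], and the $l_1$ algorithm goes back to Farris [5]. The closest sequel to [6] is by Chatterjee, Gilbert, Schreiber, and Teng [2]. They represent the cost functions compactly for grids, rings, hypercubes, fat-trees, and the discrete metric, and they allow edge weights. Kolmogorov, Pock, and Rolinek [7] treat more general costs on the line. For polygonal norms in the plane there are linear programming formulations [12, 13]. For planar uniform orientation metrics, including the hexagonal one, Brazil, Thomas, Weng, and Zachariasen [1] construct a Steiner minimum tree in linear time once its topology is known.

For a general fixed norm, the randomized interior point method of Dong, Lee, and Ye [4] reaches accuracy $\varepsilon$ in nearly linear time, with a factor $\log(1/\varepsilon)$. For the norms we treat, our algorithm is exact and deterministic, and its operation count is linear whatever the coordinates. We know of no earlier such algorithm for $l_\infty$ in three dimensions.

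We borrow ideas from discrete convexity. Our tables are M-convex functions, and their behavior under convolution and box constraints is part of Murota's theory [8]. Danilov and Koshevoy [3] relate families of lattice polytopes closed under sums or intersections to unimodular systems, and Lemma 8 adapts an integrality argument of that kind. In our setting no lattice is given, and only intersections with faces of one polytope are available. Much of the work goes into deriving the lattice from the trees.

Three restrictions should be kept in mind.

- The tree is fixed, and its edges have equal weight except in Section 5.2. We do not rearrange the expression or share subexpressions.
- Positions range over the whole normed space. On diagonal grids, integer operands give an integer optimum. In the usual coordinates of $l_\infty$, half-integers may be needed.
- The negative half of the classification concerns the size of the description of a subexpression. It is not a lower bound on the running time of arbitrary algorithms.

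### 1.2 Definitions

Let $X$ be a real normed space of finite dimension $k\ge1$, with $d(p,q)=\|p-q\|$. We also write $\|\cdot\|$ for the norm of the dual space $X^*$, and we write $K$ for the unit ball of $X^*$. The *sum* of several normed spaces is their direct sum, normed by adding the norms of the components. Its dual ball is the product of their dual balls.

We keep the tree notation of [6]. The tree $T$ is rooted and binary, with $n$ leaves, and $T(x)$ is the subtree at node $x$. An embedding $\pi$ places each node in $X$, with the leaves at prescribed positions. Its cost is the total length of the edges, and the least possible cost is $\mathrm{mincost}(T)$. The set $\mathrm{Opt}(x)$ consists of the positions that $x$ takes in minimum-cost embeddings of $T(x)$.

The *delivery function* of $x$ is
$$F_x(p)=\min_\pi\big(\mathrm{cost}(\pi,T(x))+\|p-\pi(x)\|\big).$$
At a leaf, $F_x(p)=\|p-\pi(x)\|$. If $x$ has children $y$ and $z$, then
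$$F_x(p)=\min_q\big(F_y(q)+F_z(q)+\|p-q\|\big).\tag{1}$$
Each $F_x$ is convex and 1-Lipschitz, and tends to infinity with $\|p\|$. Its minimum is $\mathrm{mincost}(T(x))$, attained exactly on $\mathrm{Opt}(x)$.

We call $X$ *succinct* if there is an $M$ such that every delivery function, for every tree and all leaf positions, is the maximum of at most $M$ affine functions.

Let $c=(c_1,\dots,c_m)$ be a list of positive integers, with $m\ge2$. The *diagonal grid* $D(c)$ is $\mathbb R^m$ modulo multiples of $\mathbf 1=(1,\dots,1)$, with the norm
$$\|p\|=\min_{t\in\mathbb R}\sum_i c_i|p_i-t|.$$
Its *integer points* are the classes of integer vectors. If we choose representatives with $p_m=0$, they form an $(m-1)$-dimensional mesh. A link along axis $i$ costs $c_i$, a link along the main diagonal costs $c_m$, and the norm gives shortest path length. The dual ball is
$$K=\Big\{s\in\mathbb R^m:\ \sum_i s_i=0,\ \ |s_i|\le c_i\text{ for all }i\Big\}.$$

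We use some standard facts about finite convex functions [9]. Write $\partial F(p)$ for the set of subgradients at $p$, and $F^*(s)=\sup_p(\langle s,p\rangle-F(p))$ for the conjugate.

- $F(p)=\max_s(\langle s,p\rangle-F^*(s))$, and the maximizers form $\partial F(p)$.
- $\partial(F+G)(p)=\partial F(p)+\partial G(p)$ and $(F+G)^*(s)=\min_{s'+s''=s}(F^*(s')+G^*(s''))$.
- The conjugate of $p\mapsto\inf_q(F(q)+G(p-q))$ is $F^*+G^*$.
- If $F$ is *polyhedral*, that is, a maximum of finitely many affine functions, then $F(p+r)=F(p)+\max_{s\in\partial F(p)}\langle s,r\rangle$ for all small $r$.

Finally we recall robustness. Put
$$I\overset{*}{\cap}J=\{p: d(p,I)+d(p,J)=d(I,J)\}.$$
The *generalized intervals* are the sets built from single points by this operation. The metric is *robust* if all of them are nonempty and compact, and any two of them satisfy
$$d(p,I)+d(p,J)\ge d(p,I\overset{*}{\cap}J)+d(I,J)\quad\text{for all }p.$$

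**Lemma 1** *The space $X$ is robust if and only if every delivery function satisfies*
$$F_x(p)=\mathrm{mincost}(T(x))+d(p,\mathrm{Opt}(x)).\tag{2}$$

**Proof.** The inequality $\le$ in (2) always holds. For a robust metric, Theorem 2 of [6] says that every embedding of $T(x)$ costs at least $\mathrm{mincost}(T(x))+d(\pi(x),\mathrm{Opt}(x))$. The triangle inequality then gives $\ge$.

Conversely, assume (2). We show by induction that every generalized interval is an Opt set, and hence is nonempty and compact. Single points come from leaves. If $I=\mathrm{Opt}(y)$ and $J=\mathrm{Opt}(z)$, give $y$ and $z$ a parent $x$. The least cost of $T(x)$ with $x$ at $p$ is
$$F_y(p)+F_z(p)=C+d(p,I)+d(p,J)$$
for a constant $C$. Thus $\mathrm{mincost}(T(x))=C+d(I,J)$ and $\mathrm{Opt}(x)=I\overset{*}{\cap}J$. By (2), the inequality $F_y+F_z\ge F_x$ is now the robustness inequality. ∎

## 2 Succinct metrics

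This section proves the main theorem.

**Theorem 2** *Let $X$ be a finite-dimensional real normed space.*

1. *$X$ is succinct if and only if it is linearly isometric to a sum of diagonal grids.*
2. *For each fixed succinct $X$, a minimum-cost embedding of any binary tree with $n$ fixed leaves can be found with $O(n)$ arithmetic operations and comparisons. In a sum of diagonal grids, if the leaves are at integer points, then $O(n)$ more operations (including floors) give a minimum-cost embedding with every node at an integer point.*
3. *$X$ is robust if and only if it is linearly isometric to a sum of copies of the line $D(1,1)$ and the regular hexagonal plane $D(1,1,1)$.*

Section 2.1 shows that sums of diagonal grids are succinct and gives the algorithm. Sections 2.2–2.4 show that there are no other succinct spaces. Section 2.5 proves part (3).

### 2.1 Tables for diagonal grids

In a sum of spaces the embedding problem separates into one problem per summand, and the delivery functions add. So it is enough to treat $X=D(c)$.

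Let $S=K\cap\mathbb Z^m$. The *table* of a node $x$ is a function $g_x:S\to\mathbb R$. At a leaf, $g_x(s)=\langle s,\pi(x)\rangle$. At a node with children $y$ and $z$,
$$g_x(s)=\min\{g_y(s')+g_z(s''): s',s''\in S,\ s'+s''=s\}.\tag{3}$$

**Lemma 3** *In $D(c)$, the following hold for every node $x$ and position $p$.*

1. *$F_x(p)=\max_{s\in S}(\langle s,p\rangle-g_x(s))$, and $\mathrm{mincost}(T(x))=-g_x(0)$.*
2. *Every $s\in\partial F_x(p)$ is a convex combination of integer points $\sigma\in\partial F_x(p)$ with $\lfloor s_i\rfloor\le\sigma_i\le\lceil s_i\rceil$ for all $i$.*

**Proof.** The conjugate $F_x^*$ is infinite outside $K$. On $K$ it equals $\langle s,\pi(x)\rangle$ at a leaf. By (1), it equals $\min_{s'+s''=s}(F_y^*(s')+F_z^*(s''))$ at an internal node.

Define a *flow* to be a choice of $s_v\in K$ for each node $v$ of $T(x)$, such that the vector at each internal node is the sum of the vectors at its children. Its *price* is $\sum_\ell\langle s_\ell,\pi(\ell)\rangle$, summed over the leaves. Unrolling the recurrences shows that $F_x^*(s)$ is the least price of a flow with $s_x=s$, and that $g_x(s)$ is the least price of such a flow in integers. Hence
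$$F_x(p)=\max_{\text{flows}}\big(\langle s_x,p\rangle-\text{price}\big),\tag{4}$$
and $\partial F_x(p)$ is the set of values of $s_x$ in maximizing flows.

These flows are the circulations of an ordinary network. Add an edge above $x$, direct all edges upward, and take $m$ copies of the resulting tree. Identify the $m$ copies of each leaf, and identify the $m$ new top vertices. Let the arc above $v$ in copy $i$ carry the $i$th coordinate of $s_v$, with bounds $-c_i$ and $c_i$. Conservation at an identified leaf says that the coordinates of $s_\ell$ sum to zero. Conservation at the copies of an internal node is the addition rule. Conservation at the top follows from the other conditions.

A polytope of circulations with integer bounds has integer vertices [11]. So the maximum in (4) is attained by an integer flow, which gives the formula for $F_x$. Fixing $s_x=0$ keeps the bounds integral, so $g_x(0)=F_x^*(0)=-\min F_x$.

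For conclusion (2), take a maximizing flow with $s_x=s$, and tighten the bounds on the top arcs to $\lfloor s_i\rfloor$ and $\lceil s_i\rceil$. The flow is a convex combination, with positive coefficients, of integer flows within the new bounds. Each of them must also attain the maximum in (4). ∎

This gives the algorithm.

**Step 1.** Fill in the table of every leaf.

**Step 2.** Working upward, fill in the other tables by (3).

**Step 3.** Place the root at a minimizer of $F_y+F_z$, where $y$ and $z$ are its children.

**Step 4.** Working downward, place each remaining internal node $x$ at a minimizer $q$ in (1), where $p$ is the position of its parent.

By induction on (1), each subtree $T(x)$ together with the edge to its parent at $p$ costs exactly $F_x(p)$. So the embedding is optimal. Step 2 takes $O(|S|^2)$ operations per node. By Lemma 3, each choice in Steps 3 and 4 is a linear program whose size depends only on $c$. It can be solved with a constant number of operations by trying all bases.

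For integer positions we use a standard threshold rounding argument. Let $\pi$ be optimal. Working downward, choose representatives in $\mathbb R^m$ so that every edge $\{x,y\}$ has length $\sum_i c_i|\pi_i(x)-\pi_i(y)|$. For $0\le\theta<1$ put $\pi^\theta_i(x)=\lfloor\pi_i(x)+\theta\rfloor$. A leaf at an integer point has a representative $a+t\mathbf 1$ with $a\in\mathbb Z^m$, so rounding does not move it. Therefore
$$h(\theta)=\sum_{\text{edges }\{x,y\}}\ \sum_i c_i\,|\pi_i^\theta(x)-\pi_i^\theta(y)|\ \ge\ \mathrm{cost}(\pi^\theta,T)\ \ge\ \mathrm{mincost}(T).$$
The mean of $|\lfloor\alpha+\theta\rfloor-\lfloor\beta+\theta\rfloor|$ over $\theta$ is $|\alpha-\beta|$, so the mean of $h$ is $\mathrm{mincost}(T)$. Since $h$ is a right-continuous step function, $h(0)=\mathrm{mincost}(T)$. Thus $\pi^0$ is an optimal embedding at integer points.

### 2.2 Cells and flats

Now let $X$ be arbitrary. A *cell* is a set $\partial F(p)$, where $F$ is any delivery function and $p$ is any position. Cells are nonempty compact convex subsets of $K$. Let $V$ be the set of points $v$ for which $\{v\}$ is a cell. Thus $V$ consists of all gradients of all delivery functions. By a *face* of a convex set we mean a nonempty exposed face or the set itself.

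**Lemma 4**

1. *Every face of $K$ is a cell, and the negative of a cell is a cell.*
2. *If $A$ and $B$ are cells and $G$ is a face of $K$, then $(A+B)\cap G$ is empty or is a cell.*
3. *If $K$ is a polytope, then delivery functions are polyhedral, cells are polytopes, and the vertices of every cell lie in $V$.*

**Proof.** The faces of $K$ are the subdifferentials of the norm, which is the delivery function of a leaf at the origin. Reflecting all leaves through the origin negates the cells of a tree. This proves (1).

For (2), translate two trees so that $A=\partial F_y(0)$ and $B=\partial F_z(0)$, and give $y$ and $z$ a parent $x$. Let $f=F_y+F_z$, so that $\partial f(0)=A+B$. Choose $p$ so that $G$ is the subdifferential of the norm at $p$. Suppose $s\in(A+B)\cap G$. For all $q$ and $p'$,
$$f(q)+\|p'-q\|\ge f(0)+\langle s,q\rangle+\langle s,p'-q\rangle=f(0)+\langle s,p'\rangle,$$
with equality when $q=0$ and $p'=p$. Hence $F_x(p)=f(0)+\|p\|$ and $s\in\partial F_x(p)$.

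For the reverse inclusion, note that the bounds
$$F_x(p+q)\le f(q)+\|p\|,\qquad F_x(p+q)\le f(0)+\|p+q\|$$
are both tight at $q=0$. So every subgradient of $F_x$ at $p$ lies in both $A+B$ and $G$.

For (3), recurrence (1) preserves polyhedrality when the norm is polyhedral. If $F$ is polyhedral and $r$ exposes the vertex $v$ of $\partial F(p)$, then $\partial F(p+\varepsilon r)=\{v\}$ for small $\varepsilon>0$. ∎

The set $V$ is nonempty, since it contains the exposed points of $K$. The lemma shows that $V=-V$ and that
$$v,v'\in V,\quad v+v'\in K\quad\Longrightarrow\quad v+v'\in V.\tag{5}$$
In particular $0\in V$. Taking $B=\{0\}$, we see that any nonempty intersection of a cell with a face of $K$ is a cell.

Call a linear subspace $L\subseteq X^*$ a *flat* if $K\cap L$ is a cell. Write $\operatorname{lin}A$ for the span of $A-A$.

**Lemma 5** *If $A$ is a cell, then $\operatorname{lin}A$ is a flat. A sum of flats is a flat. If $L$ is a flat and $v\in V$, then $K\cap(v+L)$ is a cell.*

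**Proof.** The cell $B_0=(A-A)\cap K$ is a neighborhood of 0 in $\operatorname{lin}A$. The cells $B_{j+1}=(B_j+B_j)\cap K$ satisfy $B_j=2^jB_0\cap K$, and this equals $K\cap\operatorname{lin}A$ for large $j$.

For two flats $L$ and $L'$, apply this to the cell $((K\cap L)+(K\cap L'))\cap K$.

For the last claim, form the cells $A_1=(v+(K\cap L))\cap K$ and $A_2=(A_1+(K\cap L))\cap K$. If $s\in K\cap(v+L)$, then $(s-v)/2\in K\cap L$ and $(s+v)/2\in A_1$, so $s\in A_2$. Hence $A_2=K\cap(v+L)$. ∎

**Lemma 6** *If $X$ is succinct or robust, then $K$ is a polytope and $V$ is finite. If $X$ is robust, then every cell that meets the interior of $K$ contains 0.*

**Proof.** Suppose first that $X$ is robust, and consider a cell $\partial F_x(p)$ that does not contain 0. Then $p\notin\mathrm{Opt}(x)$. Let $q$ be a nearest point of $\mathrm{Opt}(x)$. By (2), every $s$ in the cell satisfies
$$\langle s,q-p\rangle\le F_x(q)-F_x(p)=-\|q-p\|,$$
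so $\|s\|\ge1$. This proves the last assertion. Together with (5), it shows that distinct points of $V$ are at distance at least 1. So $V$ is finite. A compact convex set is the closed convex hull of its exposed points [9], so $K$ is a polytope.

Now suppose $X$ is succinct. The norm is a delivery function, so $K$ is a polytope. Assuming that $V$ is infinite, we construct for each $M\ge1$ a delivery function with more than $M$ gradients. This will contradict succinctness.

Scale the outward functional $w$ of each facet of $K$ to equal 1 on that facet. The edge directions of $K$ span $X^*$. So there is a $\gamma\in(0,1]$ such that each $w$ has $w(e)\ge\gamma$ for some unit vector $e$ parallel to an edge.

Since $V$ is infinite and bounded, (5) gives a $\delta\in V$ with $0<\|\delta\|<\gamma/M$. Let $v$ be the last positive integer multiple of $\delta$ with norm less than 1. Then $v\in V$, and some facet functional has $w(v)\ge1-\|\delta\|$. Choose $e$ for this $w$.

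By Lemma 5 the segment $[-e,e]$ is a cell, so $e\in V$. Then $[0,e]=([-e,e]+e)\cap K$ is a cell, and so is
$$([0,e]+v)\cap K=v+[0,\tau e].$$
Here $\tau>0$ because $v$ is interior to $K$, and $\tau\le\|\delta\|/\gamma<1/M$ because $w\le1$ on $K$. Adding $-v$ shows that $[0,\tau e]$ is a cell. After a translation, some delivery function therefore satisfies
$$F(p)=F(0)+\tau\max(0,\langle e,p\rangle)$$
on a ball $\|p\|<2\rho$.

Choose a unit vector $r$ with $\langle e,r\rangle=1$, and numbers $0<t_1<\dots<t_M<\rho$. Take $M$ copies of the tree of $F$, translate copy $i$ by $t_ir$, and join the copies by any binary tree. On the ball $\|p\|<\rho$, every partial sum of the functions $F(p-t_ir)$ has its subgradients in $[0,e]\subseteq K$. Wherever $F_y+F_z$ has a subgradient in $K$, the minimum in (1) is attained at $q=p$. By induction up the joining tree, the delivery function of the root on this ball is
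$$M F(0)+\tau\sum_{i=1}^M\max(0,\langle e,p\rangle-t_i).\tag{6}$$
It has $M+1$ different gradients. ∎

### 2.3 The lattice of gradients

Throughout Sections 2.3 and 2.4 we assume that $K$ is a polytope and $V$ is finite. We first show that $V$ is the set of lattice points of $K$, for a suitable lattice.

**Lemma 7**

1. *Each flat of codimension one is the kernel of a linear functional $u$, unique up to sign, such that $N_u=\max_K u$ is a positive integer and $u(V)=\mathbb Z\cap[-N_u,N_u]$. We call such a functional* primitive.
2. *Each edge of $K$ is parallel to a nonzero vector $e$, a difference of two points of $V$, such that $u(e)\in\{0,\pm1\}$ for every primitive $u$. We call these vectors $\pm e$* steps, *and write $\Lambda$ for the group they generate.*
3. *Let $L$ be a flat, and let the steps $e_1,\dots,e_j$ be linearly independent modulo $L$. If $\sum_i\alpha_ie_i\in(\Lambda\cup V)+L$, then every $\alpha_i$ is an integer.*
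4. *$V=\Lambda\cap K$.*

**Proof.** (1) Take a functional $u$ with the given kernel, scaled so that its maximum on $K$ is 1. The maximum is attained at a vertex $v_0\in V$. The set $U=u(V)$ is finite and symmetric, and contains 0 and 1.

Let $\alpha\ge\beta>0$ belong to $U$. By Lemma 5 the slices $A=K\cap\{u=\alpha\}$ and $B=K\cap\{u=\beta\}$ are cells. The set $(A-B)\cap K$ contains $(\alpha-\beta)v_0$, so it is a cell. Its vertices show that $\alpha-\beta\in U$.

Repeated subtraction now shows that the least positive member of $U$ is $1/N$ for an integer $N$, and that $U$ consists of all its multiples in $[-1,1]$. Multiply $u$ by $N$.

(2) Let $G$ be an edge. The finite set $V\cap G$ contains both endpoints. Let $e$ be the difference of two neighboring points of this set. Suppose the primitive functional $u$ is not constant on $G$. A point of $G$ at which $u$ is an integer is the intersection of $G$ with a slice $K\cap(v+\ker u)$ for some $v\in V$. So that point is in $V$. Conversely, $u$ is an integer on $V$. Hence $u(e)=\pm1$.

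(3) The steps span $X^*$, so we can extend $e_1,\dots,e_j$ by more steps to a basis modulo $L$. The line spanned by a step is a flat, by Lemma 5. So $L$ and all the basis vectors other than $e_i$ span a flat of codimension one. Its primitive functional $u$ has $u(e_i)=\pm1$, vanishes on $L$, and is an integer on both $\Lambda$ and $V$. Applying $u$ to the given sum shows that $\alpha_i$ is an integer.

(4) Conclusion (3), with $L=\{0\}$ and a basis of steps, gives $V\subseteq\Lambda$.

Next let $e$ be a step. The endpoints of the cell $K\cap\mathbb Re$ lie in $V$, so by (3) they are nonzero integer multiples of $e$. Thus $e\in K$, and $e\in V$ by (5).

Now take $s\in\Lambda\cap K$. We prove $s\in V$ by induction on the dimension of the smallest face $G$ of $K$ containing $s$. Vertices lie in $V$. Otherwise choose a step $e$ parallel to an edge of $G$, and let $t>0$ be the largest number with $s+te\in K$. The point $s+te$ lies on a facet whose outward primitive functional $w$ has $w(e)>0$, and hence $w(e)=1$. So $t=N_w-w(s)$ is an integer. Thus $s+te$ is a point of $\Lambda$ in a proper face of $G$, and by induction it lies in $V$. Subtracting $e$ a total of $t$ times, using (5), gives $s\in V$. ∎

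Let $W$ contain one primitive functional for each pair of opposite facets of $K$. Its members are pairwise nonparallel, their signs may be chosen freely, and
$$K=\{s:|w(s)|\le N_w\text{ for all }w\in W\}.$$
Flats need not be closed under intersection, but they can be cut by these functionals.

**Lemma 8** *If $L$ is a flat and $w\in W$, then $L\cap\ker w$ is a flat.*

**Proof.** Let $G$ be a facet with $\operatorname{lin}G=\ker w$, and consider the polytope
$$Q=\{(a,b)\in G\times G: a-b\in L\}.$$
Taking $a$ in the relative interior of $G$ shows that the differences $a-b$ span $L\cap\ker w$. Therefore the differences at the vertices of $Q$ span it too. Since sums of flats are flats, it is enough to put each of these differences in a flat contained in $L\cap\ker w$.

Let $(a,b)$ be a vertex of $Q$, and let $G_a,G_b\subseteq G$ be the smallest faces of $K$ containing $a$ and $b$. Choose bases of steps $(e_i)$ for $\operatorname{lin}G_a$ and $(e'_j)$ for $\operatorname{lin}G_b$. The combined list is independent modulo $L$. Otherwise there would be a nonzero pair $(a',b')\in\operatorname{lin}G_a\times\operatorname{lin}G_b$ with $a'-b'\in L$, and both points $(a,b)\pm\varepsilon(a',b')$ would lie in $Q$ for small $\varepsilon$.

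Write $a=v+\sum\alpha_ie_i$ and $b=v'+\sum\beta_je'_j$, where $v$ and $v'$ are vertices of $G_a$ and $G_b$. Then
$$\sum\alpha_ie_i-\sum\beta_je'_j=(v'-v)+(a-b)\in\Lambda+L.$$
By Lemma 7 the coefficients are integers, and $a\in\Lambda\cap K=V$. Hence $G\cap(a+L)$ is a cell. It contains $a$ and $b$, so $\operatorname{lin}(G\cap(a+L))$ is the required flat. ∎

### 2.4 The classification

We regard functionals on $X^*$ as vectors of $X$. Call a subspace of $X$ *special* if it is the annihilator of a flat. The zero subspace is special, and Lemmas 5 and 8 give two closure rules.

- An intersection of special subspaces is special.
- If $Y$ is special and $w\in W$, then $Y+\mathbb Rw$ is special.

Call a nonzero vector special if it spans a special line. The special vectors are the nonzero multiples of primitive functionals.

**Lemma 9** *Use coordinates with respect to any basis $b_1,\dots,b_k$ of $X$ chosen from $W$.*

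1. *Setting some coordinates of a special vector to zero gives a special vector or zero.*
2. *If a primitive functional has exactly two nonzero coordinates, both are $\pm1$.*
3. *The nonzero coordinates of a special vector are equal in absolute value.*
4. *Every member of $W$ has all its coordinates in $\{0,\pm1\}$.*

**Proof.** (1) Let $u$ be special, and let $J$ be the set of coordinates to be kept. The resulting vector spans the special subspace
$$\big(\mathbb Ru+\operatorname{span}\{b_i:i\notin J\}\big)\cap\operatorname{span}\{b_i:i\in J\}.$$

(2) Say $u=\alpha b_1+\beta b_2$. The kernel of $b_1$ is parallel to a facet, so it is spanned by steps. Hence some step $e$ has $b_1(e)=0$ and $b_2(e)=\pm1$. Then $\pm\beta=u(e)\in\{0,\pm1\}$, so $|\beta|=1$. Likewise $|\alpha|=1$.

(3) Keep any two nonzero coordinates by (1), and apply (2) to a primitive multiple of the result.

(4) Let $w\in W$ lie outside the basis. It has at least two nonzero coordinates, say the first two. By (3), all its nonzero coordinates have the same absolute value $\lambda$. Replace $b_1$ by $w$ in the basis. In the new basis $b_1$ has coefficient $\pm1/\lambda$ on $w$ and $\pm1$ on $b_2$. Conclusion (3) for that basis gives $\lambda=1$. ∎

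**Lemma 10** *With respect to such a basis, any two members of $W$ outside the basis have disjoint supports.*

**Proof.** Let $w$ and $w'$ be two such members.

Suppose first that their supports are equal. Change the signs of basis vectors so that the nonzero coordinates of $w$ are all 1. Since $w'\ne\pm w$, we may number the basis so that $w'_1=1$ and $w'_2=-1$. After $b_1$ is replaced by $w$, the coefficient of $b_2$ in $w'$ is $-2$. This contradicts Lemma 9(4).

Suppose next that the supports meet but are not equal. Each has at least two elements. After renaming and changing signs, we may assume
$$w_1=w_2=1,\qquad w_3=0,\qquad w'_1=w'_3=1.$$
By Lemma 9(1), applied to $w'$, the vector $b_1+b_3$ is special. Let $Z=\operatorname{span}\{b_4,\dots,b_k\}$. The closure rules show that
$$(Z+\mathbb Rb_3+\mathbb Rw)\cap\big(\mathbb R(b_1+b_3)+\mathbb Rb_2\big)=\mathbb R(b_1+b_2+b_3)$$
is special. They then show that
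$$\big(\mathbb R(b_1+b_3)+Z+\mathbb Rw\big)\cap\big(\mathbb R(b_1+b_2+b_3)+\mathbb Rb_1\big)=\mathbb R(2b_1+b_2+b_3)$$
is special. This contradicts Lemma 9(3). ∎

**Proof of Theorem 2, parts (1) and (2).** Let $X$ be succinct. By Lemma 6, $K$ is a polytope and $V$ is finite. Choose a basis from $W$, and use the coordinates $s_i=b_i(s)$ on $X^*$. By Lemmas 9 and 10, after changes of sign $K$ is defined by
$$|s_i|\le N_{b_i}\quad(1\le i\le k),\qquad \Big|\sum_{i\in E_w}s_i\Big|\le N_w\quad(w\in W\text{ outside the basis}),\tag{7}$$
where the sets $E_w$ are pairwise disjoint and each has at least two elements.

Thus $K$ is a product. Adjoining the coordinate $-\sum_{i\in E_w}s_i$ identifies the factor on $E_w$ with the dual ball of a diagonal grid with $m=|E_w|+1$. An index in no $E_w$ contributes an interval $[-N,N]$, which is the dual ball of $D(N,N)$. So $X$ is linearly isometric to a sum of diagonal grids. Section 2.1 gives the converse and the algorithm. ∎

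### 2.5 Robust norms

**Proof of Theorem 2, part (3).** Let $X$ be robust. By Lemma 6, the description (7) again applies. If a primitive functional $u$ had $N_u\ge2$, the cell $K\cap\{u=1\}$ would meet the interior of $K$ without containing 0. Lemma 6 forbids this, so every $N_u$ equals 1.

Suppose some $E_w$ contains three indices, say 1, 2, and 3. By Lemma 9(1) and (2), $b_1+b_2$ is primitive. But it takes the value 2 at the point $(1,1,-1,0,\dots,0)$ of $K$. So every $E_w$ has two elements, and every summand is $D(1,1)$ or $D(1,1,1)$.

For the converse we verify (2). Both sides of (2) add over a sum of spaces, so we may assume that $X$ is $D(1,1)$ or $D(1,1,1)$.

Suppose $\partial F_x(p)$ contains a point $s$ interior to $K$. We claim that it contains 0. If $s\ne0$, then $s$ has exactly one positive coordinate or exactly one negative coordinate, because $m\le3$. By symmetry assume $0<s_1<1$ and $s_i\le0$ for $i>1$. One of the integer points $\sigma$ in Lemma 3(2) must have $\sigma_1=0$. Its other coordinates are nonpositive and sum to zero, so $\sigma=0$. This proves the claim.

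Thus if $q\notin\mathrm{Opt}(x)$, the set $\partial F_x(q)$ can be separated from the interior of $K$. That is, there is a unit vector $r$ with $\langle s,r\rangle\le-1$ for all $s\in\partial F_x(q)$. Since $F_x$ is polyhedral, $F_x(q+tr)\le F_x(q)-t$ for small $t>0$.

Given any $p$, let $q$ minimize $F_x$ on the nonempty compact set
$$\{q: F_x(q)+\|p-q\|\le F_x(p)\}.$$
If $q\notin\mathrm{Opt}(x)$, then $q+tr$ is a point of this set with a smaller value. So $q\in\mathrm{Opt}(x)$, and $F_x(p)\ge\mathrm{mincost}(T(x))+d(p,\mathrm{Opt}(x))$. This proves (2), and $X$ is robust by Lemma 1. ∎

## 3 Specific metrics

**The $l_1$ metric.** This is a sum of lines. The table for each line has three entries, which encode the minimum cost and the two ends of Farris's interval.

**Norms in the plane.** The succinct planes are $l_1$ and the spaces $D(c_1,c_2,c_3)$, up to linear isometry. They describe meshes with six neighbors per processor and integer link costs. Only the planes whose unit ball is a parallelogram or an affinely regular hexagon are robust. No octagonal norm is succinct. This includes the norm of a nine-point mesh whose axis links cost 1 and whose diagonal links cost strictly between 1 and 2.

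**The $l_\infty$ metric in three dimensions.** The norm of $D(1,1,1,1)$ is the sum of the two largest coordinates minus the sum of the two smallest. Hence
$$p\mapsto(p_1+p_2-p_3-p_4,\ \ p_1-p_2+p_3-p_4,\ \ p_1-p_2-p_3+p_4)\tag{8}$$
is a linear isometry onto $\mathbb R^3$ with the $l_\infty$ norm. This space is therefore succinct and has a linear-time algorithm. It is not robust, since the sets of Section 1.1 have
$$d(a_5,I)+d(a_5,J)\le1<2=d(a_5,I\overset{*}{\cap}J).$$

**The body-centered cubic mesh.** The map (8) sends the integer points of $D(1,1,1,1)$ onto the integer triples whose coordinates all have the same parity. Each has eight neighbors, at displacements $(\pm1,\pm1,\pm1)$. On this unbounded mesh, Theorem 2 gives an optimal evaluation at actual processors in linear time.

**The $l_\infty$ metric in four or more dimensions.** By (7), the dual ball of a succinct space has at most $2k+2\lfloor k/2\rfloor\le3k$ facets. The dual ball of $l_\infty$ has $2^k$ facets. So for $k\ge4$ it is neither succinct nor robust. This answers the question of Gilbert and Schreiber: *$l_\infty$ on $\mathbb R^k$ is robust exactly when $k\le2$.*

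**The other $l_p$ metrics.** For $1<p<\infty$ and $k\ge2$ the unit ball is not a polytope, so the space is neither succinct nor robust.

## 4 An algorithm for $l_\infty$ in three dimensions

We spell out this case in the usual coordinates. Under (8), the set $S$ becomes the following 19 vectors:

- the zero vector;
- the six permutations of $(\pm1,0,0)$;
- the twelve permutations of $(\pm\frac12,\pm\frac12,0)$.

These are the center, the vertices, and the edge midpoints of the octahedron $K$.

```
procedure evaluate;
    make-table(root);
    place(root, any minimizer of F_root)

procedure make-table(node x);
    if x is a leaf then
        for s in S do g[x,s] ← <s, π(x)>
    else
        let y and z be the children of x;
        make-table(y);  make-table(z);
        for s in S do
            g[x,s] ← min { g[y,t] + g[z,s−t] : t and s−t in S }

procedure place(node x, position p);
    if x is not a leaf then
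        let y and z be the children of x;
        π(x) ← best-position(y, z, p);
        place(y, π(x));  place(z, π(x))
```

The function $F_{root}$ is read from its table by Lemma 3. Procedure *best-position* returns the point $q$ from a solution of the six-variable linear program that minimizes $\alpha+\beta+\gamma$ subject to
$$\alpha\ge\langle s,q\rangle-g_y(s),\qquad\beta\ge\langle s,q\rangle-g_z(s),\qquad\gamma\ge\langle s,p-q\rangle\qquad(s\in S).$$
The constraint matrix is the same at every node.

For the expression of Section 1.1, assign to the five leaves the vectors
$$(-\tfrac12,\tfrac12,0),\quad(1,0,0),\quad(0,1,0),\quad(0,-1,0),\quad(-\tfrac12,-\tfrac12,0).$$
The sum over each subtree lies in $S$, the total is zero, and the price is $-9$. So $g_{root}(0)\le-9$, and by Lemma 3 the evaluation of cost 9 is optimal.

## 5 Other variations

### 5.1 A prescribed position for the result

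If the result must end at $p$, the least cost is $F_{root}(p)$. Omit Step 3, and begin Step 4 at the root with this $p$.

### 5.2 Arrays of different sizes

Suppose the length of the edge above $x$ is multiplied by a positive integer $\omega_x$. In Section 2.1, replace $c$ by $\omega_xc$ at node $x$, and omit any table entry for which the minimum in (3) is over an empty set. The network still has integer bounds, so the same proof applies. For a fixed sum of diagonal grids and a fixed bound on the weights, the time remains linear.

### 5.3 Adding a robust metric that is not a norm

A position might consist of a point of a succinct space together with a point of some robust metric space, such as a storage format under the discrete metric. If the two distances add, the problem separates. We can use our algorithm on one factor and that of [6] on the other. So every metric covered by [6] can be combined with every succinct norm.

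### 5.4 Other descriptions of a subexpression

One might hope to handle more polyhedral norms by replacing the tables with a different list of numbers. No continuous description of bounded length will do.

If $K$ is a polytope and $X$ is not succinct, then Sections 2.1 and 2.4 show that $V$ is infinite. The construction in Lemma 6 then gives, for every $M$, a tree whose delivery function (6) determines the $M$ freely varying parameters $t_1<\dots<t_M$. Suppose a list of real numbers depends continuously on the leaf positions and determines the delivery function. It defines a continuous injection from an open subset of $\mathbb R^M$. By invariance of domain, the list has at least $M$ entries.

We do not know whether some different method solves $l_\infty$ in four dimensions exactly in linear time.

### 5.5 Bounded machines and integer positions

Suppose the leaves lie in an axis-parallel box. Clamping each coordinate to the box moves every coordinate difference toward zero without reversing its sign. This cannot increase an $l_\infty$ distance. Nor can it increase a distance in the regular hexagonal plane, where the norm is $\max(p_1,p_2,0)-\min(p_1,p_2,0)$. In both cases, therefore, clamping an optimal embedding gives an optimal embedding inside the box. On a rectangular piece of the six-neighbor mesh with unit link costs, integer positions stay integer.

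For $l_\infty$ with leaves in $\mathbb Z^3$, doubling the coordinates puts the leaves in the body-centered cubic lattice. So we obtain an optimum in which every node is at an integer point or at the center of a unit cube. Half-integers cannot always be avoided. Joining $(0,0,0)$, $(1,0,0)$, and $(0,1,0)$ costs $3/2$ with real positions but 2 with integer positions, and the same gap occurs in the plane. We leave open whether the $l_\infty$ problem restricted to $\mathbb Z^3$ can be solved in time linear in $n$ and independent of the size of the machine.
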